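# On the extrapolated Cayley transform along cycles and the acceleration of linear and nonlinear H-matrix iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B\ge 0$ be an $n\times n$ matrix with at most $m$ nonzero entries, $m\ge n$. Suppose that positive vectors $u,v$ with $Bv\le\mu v$ and $B^Tu\le\mu u$, $\mu<1$, are given. For a system whose Jacobi map is dominated by $B$, the classical convergence factor is $\mu$. We improve on it by applying the optimally extrapolated Cayley transform to a shift along the cycles of the graph of $B$.

For linear systems with an arbitrary complex H-matrix we obtain a deterministic stationary iteration with $O(m\log n)$ operations per step and factor at most $\mu/(1+\sqrt{1-\mu^2})$. Two steps thus match Young's optimal SOR factor, with no assumption on ordering, symmetry or reality of the spectrum. We also show how to compute $u$ and $v$.

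For real systems $x_i=b_i+\sum_jf_{ij}(x_j)$, where the $f_{ij}$ are $B_{ij}$-Lipschitz and need not be monotone, we reduce the cost from order $m(1-\mu)^{-1}$ to $m(1-\mu)^{-3/4}$, up to logarithms. This method is randomized and needs an $O(m^2)$ preprocessing, which does not involve the $f_{ij}$ or $b$. If $B$ is symmetric, or is a multiple of the adjacency matrix of a regular digraph, the exponent is $1/2$, the method is deterministic and the preprocessing costs $O(m)$.

*AMS classification:* Primary 65F10; Secondary 65H10

*Keywords:* Cayley transform; Extrapolation; H-matrix; Cycle decomposition; Peaceman–Rachford iteration; Nonlinear diagonal dominance

## 1. Introduction and preliminaries

Hadjidimos and Tzoumas [7] determined the best complex parameter for the following matrix function.

**Definition 1.1.** If $-1\notin\sigma(\omega A)$, the *extrapolated Cayley transform* of $A\in\mathbb C^{n,n}$ is $\mathscr F(\omega A)=(I+\omega A)^{-1}(I-\omega A)$.

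They found that one capturing circle of the spectrum is optimal both for this transform and for the classical extrapolation $I-\omega A$, while the two convergence factors differ. For the circle with center $1$ and radius $\mu<1$ the classical factor is $\mu$. Their formulas (2.9) give, for the Cayley transform, the parameter and factor

$$\omega=\frac1{\sqrt{1-\mu^2}},\qquad q=\frac{\mu}{1+\sqrt{1-\mu^2}}=\frac{\sqrt{1+\mu}-\sqrt{1-\mu}}{\sqrt{1+\mu}+\sqrt{1-\mu}}\le1-\sqrt{1-\mu}. \tag{1.1}$$

Passing from $\mu$ to $q$ replaces the number of iterations by roughly its square root. However, each application of $\mathscr F(\omega A)$ requires a solve with a matrix that has the same graph as $A$. We ask whether the factor $q$ can be had for about the price of a matrix–vector product.

**Definition 1.2.** A matrix $A\in\mathbb C^{n,n}$ with nonsingular diagonal $D$ is an *H-matrix* if its Jacobi matrix $J=I-D^{-1}A$ satisfies $\rho(|J|)<1$.

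Such a matrix may be indefinite, and the convex hull of its spectrum may contain the origin.

**Main Assumption.** $B\ge0$ is an $n\times n$ matrix with at most $m$ nonzero entries, $m\ge n\ge2$. A number $\mu\in(0,1)$ and positive vectors $u,v$ are given such that

$$Bv\le\mu v,\qquad B^Tu\le\mu u. \tag{1.2}$$

Errors are measured in the norm $\|x\|^2=\sum_i(u_i/v_i)|x_i|^2$.

Vectors satisfying (1.2) exist for every $\mu>\rho(B)$, and for $\mu=\rho(B)$ when $B$ is irreducible. We study two problems.

**Problem I.** Given $J$ with $|J|\le B$, solve $(I-J)x+\mathcal N(x)\ni b$ in $\mathbb C^n$ or $\mathbb R^n$. Here $\mathcal N$ is maximal monotone for the real inner product of the above norm, and its resolvent is available.

The choice $\mathcal N=0$ covers all linear systems with an H-matrix. The normal cone of $\mathbb R^n_+$ gives the linear complementarity problems whose matrix is a real H-matrix with positive diagonal.

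**Problem II.** Given functions $f_{ij}:\mathbb R\to\mathbb R$ with Lipschitz constants at most $B_{ij}$, solve

$$x_i=b_i+\sum_jf_{ij}(x_j),\qquad i=1,\dots,n. \tag{1.3}$$

We absorb constants into $b$, so that $f_{ij}(0)=0$. No smoothness or monotonicity is assumed. Examples are the absolute value equation $x-W|x|=b$ and the equilibrium equation $x=W\phi(x)+b$ with any componentwise 1-Lipschitz $\phi$, in both cases with $\rho(|W|)<1$. We count operations in exact arithmetic, and one evaluation of an $f_{ij}$ counts as one operation.

The classical results for these problems are as follows. The general SOR bound for H-matrices is smallest when there is no overrelaxation, and it then equals $\mu$ [20]. Semi-iterative methods cannot improve on $\mu$ when the Jacobi eigenvalues fill a circle [19]. Young's factor, which is exactly $q^2$, is proved for consistently ordered matrices with real Jacobi eigenvalues [21]. The right side of (1.3) is a P-contraction [13], so the Picard iteration costs $O(m/(1-\mu))$ per digit. For black-box contractions in high dimension its factor is optimal among deterministic methods [14]. Ellipsoid methods avoid the factor $1/(1-\mu)$, at a cost of higher degree in $n$ [17].

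We prove three results.

1. Problem I has a stationary iteration with factor $q$. A step costs $O(m\log n)$ operations and one resolvent of $\mathcal N$ (Theorem 3.1).
2. Given $\mu_0\in(\rho(B),1)$, the same iteration computes $u,v$ for $\mu=(1+\mu_0)/2$. The overhead is polylogarithmic in $n$, $1/(1-\mu_0)$ and a condition number (Theorem 4.1).
3. After $O(m^2)$ preprocessing of $B,u,v,\mu$, a randomized method solves Problem II at cost $m(1-\mu)^{-3/4}$, up to logarithms (Theorem 5.2). For symmetric $B$ and for regular digraphs the exponent is $1/2$ (Section 5.3).

For real diagonally dominant matrices, M-matrices and Hermitian diagonally dominant matrices there are randomized solvers of nearly linear complexity [1,4,9,10]. In the real case there is also a deterministic one of almost linear complexity [11]. On those classes they are asymptotically faster than Theorem 3.1 when $1-\mu$ is small. Preconditioning by the Hermitian part, using [10], is also a randomized route to the exponent $1/2$ for complex matrices. What Theorem 3.1 adds is a deterministic stationary method, valid for all H-matrices, with Young's explicit factor. None of these solvers treats Problem II. For that problem we know of no earlier general bound that is nearly linear in $m$ and has exponent below $1$, with or without preprocessing.

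Several ingredients are known. Our iteration is of Peaceman–Rachford type [12,15] and acts on copies of the unknowns, as in [18]. Its square-root behavior when resolvents are available is known [6], and so is the use of extrapolated Cayley transforms in complementarity problems [8]. Eliminating a vertex by a flow decomposition occurs, in randomized form, in [4]. Short undirected cycles are used for sparsification in [3]. The new points are the shift along directed cycles as a splitting operator, a compression that lets us apply its Cayley transform without listing the cycles, and the separate treatment of short and long cycles in the nonlinear case.

Section 2 analyzes the iteration on an abstract larger space. Section 3 gives the algorithm for Problem I, and Section 4 computes $u$ and $v$. Section 5 treats Problem II, with one lemma deferred to an appendix. Section 6 contains concluding remarks.

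## 2. The Cayley iteration on a lifted space

We first bring both problems to one form. For each $B_{ij}>0$ introduce an edge $e=(i,j)$ with tail $i$ and head $j$, and put

$$d_i=u_iv_i,\qquad w_e=u_iB_{ij}v_j/\mu .$$

In Problem I let $\varphi_e(\xi)=\zeta_e\xi$ with $\zeta_e=J_{ij}/B_{ij}$. In Problem II let $\varphi_e(\xi)=f_{ij}(v_j\xi)/(B_{ij}v_j)$. Each $\varphi_e$ is 1-Lipschitz and vanishes at $0$.

By (1.2), the weight leaving $i$ and the weight entering $i$ are both at most $d_i$. The two families of deficits have the same sum. We repeatedly join a vertex with an outgoing deficit to a vertex with an incoming deficit, by an edge whose weight is the smaller of the two. This adds at most $2n$ edges, on which we set $\varphi_e=0$ and $\zeta_e=0$. Loops and parallel edges are allowed. The resulting graph has $m'\le3m$ edges and is *balanced*:

$$\sum_{e\text{ leaving }i}w_e=\sum_{e\text{ entering }i}w_e=d_i. \tag{2.1}$$

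Now divide $x_i$ and $b_i$ by $v_i$, transform $\mathcal N$ accordingly, and keep the old names. The norm becomes $\|x\|^2=\sum_id_i|x_i|^2$, and both problems read

$$x+\mathcal N(x)\ni b+\Phi(x),\qquad \Phi(x)_i=\frac\mu{d_i}\sum_{e=(i,j)}w_e\varphi_e(x_j), \tag{2.2}$$

with $\mathcal N=0$ in Problem II.

**Definition 2.1.** A *lifting* of $\Phi$ consists of a finite-dimensional inner product space $\mathcal K$, a linear isometry $R$ from the space of unknowns into $\mathcal K$, and a nonexpansive map $U:\mathcal K\to\mathcal K$ such that $U(0)=0$ and $\Phi(x)=\mu R^*U(Rx)$.

We take the Cayley transform of $I-\mu U$ with the parameter (1.1). Put $\tau=(1-q^2)/2$. Since $\mu=2q/(1+q^2)$ and $\omega=(1+q^2)/(1-q^2)$, we have

$$y+\omega\bigl(y-\mu U(y)\bigr)=\frac{y-qU(y)}\tau,\qquad y-\omega\bigl(y-\mu U(y)\bigr)=q\,\frac{U(y)-qy}\tau. \tag{2.3}$$

For $h\in\mathcal K$ let $Y(h)$ be the solution of

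$$y=\tau h+qU(y), \tag{2.4}$$

and set $F(h)=2Y(h)-h$. The solution exists and is unique because $q<1$, and $\|Y(h)\|\le\tau\|h\|/(1-q)\le\|h\|$. The map $F$ sends the first vector in (2.3) to the second. For linear $U$ it equals $\mathscr F(\omega(I-\mu U))$.

**Lemma 2.1.** *$F$ is Lipschitz with constant $q$.*

**Proof.** Given $h$ and $h'$, let $\alpha=Y(h)-Y(h')$ and $\beta=U(Y(h))-U(Y(h'))$. Then $\tau(h-h')=\alpha-q\beta$ and $\tau(F(h)-F(h'))=q(\beta-q\alpha)$. Moreover,

$$\|\alpha-q\beta\|^2-\|\beta-q\alpha\|^2=(1-q^2)(\|\alpha\|^2-\|\beta\|^2)\ge0.\qquad\square$$

The space $\mathcal K$ may be very large. The next theorem allows us to work in a small part of it, which need not be invariant under $U$.

**Theorem 2.1.** *Let $(\mathcal K,R,U)$ be a lifting. Let $\Pi$ be an orthogonal projector whose range contains $Rx$ and $U(Rx)$ for all $x$. Consider the iteration*

$$x^{(k)}=(I+\omega\mathcal N)^{-1}(R^*z^{(k)}+\omega b),\qquad h^{(k)}=2Rx^{(k)}-z^{(k)},\qquad z^{(k+1)}=\Pi F(h^{(k)}). \tag{2.5}$$

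*Then (2.2) has a unique solution $x^*$, and the map $z^{(k)}\mapsto z^{(k+1)}$ is a contraction with constant $q$. If $z^{(0)}=0$, then*

$$\|x^{(k)}-x^*\|\le\frac{2q^{k+1}}{1-q}\|x^*\|. \tag{2.6}$$

**Proof.** The solutions of (2.2) are the fixed points of the $\mu$-contraction $x\mapsto(I+\mathcal N)^{-1}(b+\Phi(x))$. Hence there is exactly one.

Write $\bar z=R^*z$. Then

$$h=R(2x-\bar z)-(z-R\bar z)$$

is an orthogonal decomposition. The resolvent and the reflected resolvent of a maximal monotone operator are nonexpansive, so $x$ and $2x-\bar z$ are nonexpansive functions of $\bar z$. It follows that $z\mapsto x$ and $z\mapsto h$ are nonexpansive. With Lemma 2.1 this proves the contraction property.

Put

$$y^*=Rx^*,\qquad g^*=y^*-\mu U(y^*),\qquad z^*=y^*-\omega g^*.$$

We have $R^*z^*+\omega b=x^*+\omega(b+\Phi(x^*)-x^*)\in x^*+\omega\mathcal N(x^*)$. Therefore (2.5), started at $z^*$, produces $x^*$ and $h^*=y^*+\omega g^*$. By (2.3), $F(h^*)=z^*$. This vector lies in the range of $\Pi$, so it is the fixed point. Again by (2.3),

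$$\|z^*\|\le\frac{2q}{1-q}\|x^*\|,\qquad\|h^*\|\le\frac2{1-q}\|x^*\|. \tag{2.7}$$

Finally, $\|x^{(k)}-x^*\|\le\|z^{(k)}-z^*\|\le q^k\|z^*\|$. $\square$

## 3. The algorithm for Problem I

A balanced graph is a weighted sum of closed walks, and on a closed walk (2.4) is a cyclic bidiagonal system. The total length of the walks can be much larger than $m$. We therefore store them by shared subpaths, and keep only one unknown $z_e$ per edge.

**The Algorithm**

*Step 1 (paths).* Initially the edges are the live paths. While vertices remain, choose a vertex $i$ with the fewest incident live paths, counting loops twice, and do the following.

- Declare the live loops at $i$ *closed*, and remove them.
- As long as a path $e$ ending at $i$ and a path $g$ starting at $i$ have unused weight, create the live path $p=eg$. Its weight $w_p$ is the smaller of the two unused weights, and this amount is used up on both.
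- Remove $i$ and the paths incident to it from the live graph.

Every path is recorded with the weight it had at its creation.

*Step 2 (multipliers).* Set $t_e=q\zeta_e$ for each edge. Set $t_p=t_et_g$ for each created path $p=eg$.

Steps 3–6 form one iteration. They are repeated, starting from $z=0$.

*Step 3 (vertices).* Compute $\bar z_i=d_i^{-1}\sum_{e=(i,j)}w_ez_e$ and $x=(I+\omega\mathcal N)^{-1}(\bar z+\omega b)$. Set $h_e=2x_i-z_e$ for each edge $e=(i,j)$.

*Step 4 (forward sweep).* Set $\sigma_e=\tau h_e$ for each edge. In order of creation, set $\sigma_p=\sigma_e+t_e\sigma_g$ for $p=eg$.

*Step 5 (backward sweep).* Set $a_c=\sigma_c/(1-t_c)$ for each closed path $c$, and $a_p=0$ for all other paths. In reverse order of creation, for $p=eg$, update

$$a_g\leftarrow a_g+\frac{w_p}{w_g}\,a_p,\qquad a_e\leftarrow a_e+\frac{w_p}{w_e}\,(\sigma_g+t_ga_p).$$

*Step 6 (edges).* Set $z_e\leftarrow2(\sigma_e+t_ea_e)-h_e$ for each edge.

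The division in Step 5 is legitimate because $|t_c|\le q<1$.

**Lemma 3.1.** *Step 1 creates at most $2m'(1+\ln n)$ paths and costs $O(m\log n)$ operations. The weight of every path that is not closed equals the total weight of the paths created directly from it.*

**Proof.** Suppose that the live weights entering and leaving each vertex are equal, as they are initially by (2.1). This remains true at $i$ after its loops are removed. Hence the pairing uses up all the remaining paths at $i$, which gives the last assertion. At the other vertices the entering and leaving weights do not change, so the supposition persists.

Each creation exhausts at least one path at $i$. Thus the number of live paths after an elimination never exceeds $m'$. When $k$ vertices remain, the chosen one has at most $2m'/k$ incident paths, and at most that many paths are created. Summing over $k$ gives the count.

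Keep the vertices in buckets according to their number of incident paths. An update then costs $O(1)$, and scanning for the first nonempty bucket costs $O(1+m'/k)$. $\square$

**Theorem 3.1.** *Under the Main Assumption, Steps 3–6 define a stationary iteration for Problem I. It is a contraction with constant $q$ in the norm $(\sum_ew_e|z_e|^2)^{1/2}$, and its iterates satisfy (2.6). Steps 1–2 cost $O(m\log n)$ operations. Each iteration costs $O(m\log n)$ operations and one resolvent of $\mathcal N$.*

**Proof.** The costs follow from Lemma 3.1. It remains to identify the iteration with an instance of (2.5).

Unfold each closed path $c$ into a binary tree, by giving every node labeled $p=eg$ the children $e$ and $g$. The leaves, in order, form a closed walk $(e_1,\dots,e_{|c|})$. Call a node labeled $p$ an *occurrence* of $p$, and give it weight $w_c$. A closed path occurs only as a root. By Lemma 3.1 and induction in reverse order of creation,

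$$\text{the occurrences of any path $p$ have total weight } w_p. \tag{3.1}$$

Let $\mathcal K$ have one coordinate $y_{c,s}$, of weight $w_c$, for each position $s$ on each closed walk $c$. Read positions cyclically, and define

$$(Uy)_{c,s}=\zeta_{e_s}y_{c,s+1},\qquad(Rx)_{c,s}=x_{\mathrm{tail}(e_s)},\qquad(Vz)_{c,s}=z_{e_s}.$$

Clearly $\|U\|\le1$. By (3.1) and (2.1), $V$ and $R$ are isometries. The adjoint $V^*$ takes the weighted mean over the occurrences of each edge, and $R^*Vz=\bar z$.

Since $(URx)_{c,s}=\zeta_{e_s}x_{\mathrm{head}(e_s)}$, both $Rx$ and $URx$ lie in the range of $V$, and $\mu R^*UR=\Phi$. Thus Theorem 2.1 applies with $\Pi=VV^*$. Its iterates have the form $Vz$. Step 3 computes the corresponding $x$ and $Vh$, and the next $z$ must be $2V^*y-h$, where $y=Y(Vh)$.

For an occurrence of a path, call the value of $y$ at its first position its *entry*. Call the value at the position following its last one its *exit*. Equation (2.4) says that $y_{c,s}=\sigma_{e_s}+t_{e_s}y_{c,s+1}$. By induction, every occurrence of $p$ satisfies

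$$\text{entry}=\sigma_p+t_p\cdot\text{exit}.$$

For a closed path the entry and the exit coincide, so both equal $a_c$. Within an occurrence of $p=eg$ with exit $\alpha$, the exit of $g$ is $\alpha$ and the exit of $e$ is $\sigma_g+t_g\alpha$. These expressions are affine in $\alpha$, so they commute with weighted means. By (3.1) and reverse induction, Step 5 makes $a_p$ the mean exit over all occurrences of $p$. Consequently $(V^*y)_e=\sigma_e+t_ea_e$, as used in Step 6. $\square$

**Corollary 3.1.** *Let $A$ be an irreducible complex H-matrix with $m$ nonzero entries. Let $\mu=\rho(|J|)$, and let the left and right Perron vectors of $|J|$ be given. Then $Ax=b$ is solved by a linear stationary iteration with $O(m\log n)$ operations per step, whose iteration matrix has spectral radius at most*

$$\frac{1-\sqrt{1-\mu^2}}{1+\sqrt{1-\mu^2}}.$$

*If $A$ is real with positive diagonal, the same cost and contraction factor hold for the linear complementarity problem with matrix $A$.*

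**Proof.** Divide the system by its diagonal and regard two iterations of the Algorithm as one step. For the complementarity problem, the resolvent in Step 3 is the componentwise positive part. $\square$

## 4. Computation of the vectors $u$ and $v$

If $\|B\|_1$ and $\|B\|_\infty$ are at most $\mu$, we may take $u=v=\mathbf 1$. In general we use continuation in a diagonal shift, an idea taken from [1,5].

**Theorem 4.1.** *Let $B\ge0$ have at most $m$ nonzero entries, $m\ge n\ge2$, and let $\rho(B)<\mu_0<1$. Let $\kappa\ge2$ be a given bound on the row and column sums of $(I-B/\mu_0)^{-1}$, and put $\Lambda=n\kappa/(1-\mu_0)$. Then vectors satisfying (1.2) with $\mu=(1+\mu_0)/2$, with entries in $[1/2,3\kappa/2]$, can be computed deterministically in*

$$O\bigl(m(1-\mu_0)^{-1/2}\log n\,\log^3\Lambda\bigr)$$

*operations.*

**Proof.** Call a pair $u,v$ with entries in $[1/2,3\kappa/2]$ *valid at $s$* if $Bv\le sv$ and $B^Tu\le su$. Since $B\le(I-B/\mu_0)^{-1}$, the pair $\mathbf 1,\mathbf 1$ is valid at $\kappa$.

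Suppose that we have a pair valid at $s=\mu_0+\Delta$, where $\Delta>(1-\mu_0)/2$. We construct a pair valid at $s'=\mu_0+\Delta/2$. After $O(\log\Lambda)$ such stages we are done.

Let $\bar v=(I-B/\mu_0)^{-1}\mathbf 1$, whose entries lie in $[1,\kappa]$. In the norm $|x|_*=\max_i|x_i|/\bar v_i$ the matrix $B$ has norm at most $\mu_0$. The vector $\xi=(I-B/s')^{-1}\mathbf 1$ satisfies $\mathbf 1\le\xi\le\bar v$. Put $s''=\mu_0+2\Delta$ and, starting from $x=0$, iterate

$$x\leftarrow x+(s''I-B)^{-1}\bigl(s'\mathbf 1-(s'I-B)x\bigr).$$

The error $\xi-x$ is multiplied by $\tfrac32\Delta(s''I-B)^{-1}$, which has norm at most $3/4$. The correction therefore has norm at most $\tfrac74|\xi-x|_*$. If it is computed with relative error $1/14$ in this norm, the error still decreases by the factor $7/8$.

We compute each correction by Theorem 3.1, applied to $B/s''$ with the current pair. The relevant value of $\mu$ is $s/s''$, and $1-s/s''\ge(1-\mu_0)/6$. The norm of that theorem and $|\cdot|_*$ are equivalent up to a fixed power of $\Lambda$. Hence $O((1-\mu_0)^{-1/2}\log\Lambda)$ iterations suffice for one correction.

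After $O(\log\kappa)$ corrections we have $|x-\xi|_*\le1/(4\kappa)$. The entries of $(I-B/s')x$ then lie in $[1/2,3/2]$. This gives $Bx\le s'x$ and $\xi/2\le x\le3\xi/2$, so $x$ is the new $v$. The new $u$ is obtained in the same way from $B^T$. $\square$

## 5. Nonlinear systems

### 5.1. Explicit cycles

The backward sweep of Section 3 averages over occurrences, which is possible only for affine maps. For Problem II we list the cycles explicitly, and allow part of the weight to remain undecomposed.

Suppose that

$$w_e=w^0_e+\sum_{c\ni e}w_c, \tag{5.1}$$

where $c$ ranges over a family of simple directed cycles, $w_c>0$ and $w^0_e\ge0$. Let $M=\sum_c|c|$. The remainder $w^0$ is balanced. Denote its weight leaving $i$ by $d^0_i$, and its support by $G^0$.

Let $\mathcal K$ have a coordinate $y_{c,s}$ of weight $w_c$ for each position on each cycle, and a coordinate $y_{0,i}$ of weight $d^0_i$ for each $i$ with $d_i^0>0$. Define $(Rx)_{c,s}=x_{\mathrm{tail}(e_s)}$, $(Rx)_{0,i}=x_i$, and

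$$U(y)_{c,s}=\varphi_{e_s}(y_{c,s+1}),\qquad U(y)_{0,i}=\sum_{e=(i,j)\in G^0}\frac{w^0_e}{d^0_i}\,\varphi_e(y_{0,j}). \tag{5.2}$$

The map $U$ is nonexpansive. On the cycles this is immediate, and on the remainder it follows from Jensen's inequality and balance. By (5.1), $R$ is an isometry and $\mu R^*U(Rx)=\Phi(x)$. We thus have a lifting, and we use (2.5) with $\Pi=I$. Equation (2.4) splits into one system for each cycle and one for $G^0$, and we solve these approximately.

For a target accuracy $\varepsilon\in(0,1)$ put

$$\eta=\frac{\varepsilon(1-q)^2}{16},\qquad\lambda=\log\frac2{\varepsilon(1-\mu)}.$$

**Lemma 5.1.** *Suppose that in each step $Y(h)$ is replaced by a possibly random vector whose expected error, given the past, is at most $\eta\|h\|$. Then, starting from $z^{(0)}=0$, we have $\mathbb E\|x^{(k)}-x^*\|\le\varepsilon\|x^*\|$ after $k=O(\lambda/(1-q))$ steps.*

**Proof.** Let $r_k=\mathbb E\|z^{(k)}-z^*\|$. Since $\|h^{(k)}\|\le\|h^*\|+\|z^{(k)}-z^*\|$, we have

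$$r_{k+1}\le(q+2\eta)r_k+2\eta\|h^*\|.$$

Here $q+2\eta\le(1+q)/2$. By (2.7),

$$r_k\le\Bigl[\Bigl(\frac{1+q}2\Bigr)^k\frac2{1-q}+\frac{8\eta}{(1-q)^2}\Bigr]\|x^*\|.$$

The second term in the bracket is $\varepsilon/2$. By (1.1), the first is at most $\varepsilon/2$ for some $k=O(\lambda/(1-q))$. $\square$

**Lemma 5.2.** *The part of (2.4) belonging to a cycle $c$ can be solved in $O(|c|\log(|c|/\eta))$ operations, with error at most $\eta$ times the norm of the corresponding part of $h$.*

**Proof.** The equations are $y_s=\tau h_s+q\varphi_{e_s}(y_{s+1})$. Their solution satisfies $|y_s|\le H$, where $H=\max_s|h_s|$.

Given a trial value $\alpha$ for $y_1$, compute in turn $y_{|c|},\dots,y_2$ and a new value $\psi(\alpha)$ for $y_1$. The function $\psi$ is $q$-Lipschitz, so $\alpha-\psi(\alpha)$ is strictly increasing. Bisection on $[-H,H]$ finds its zero to within $\eta H/\sqrt{|c|}$ in $O(\log(|c|/\eta))$ passes around the cycle. The other coordinates are 1-Lipschitz functions of $\alpha$, so they have the same accuracy. All coordinates of the cycle have equal weight, and the assertion follows. $\square$

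Together with (1.1), these two lemmas prove the following.

**Theorem 5.1.** *Under the Main Assumption, let a decomposition (5.1) with $w^0=0$ and total length $M$ be given. Then Problem II can be solved deterministically, with $\|x-x^*\|\le\varepsilon\|x^*\|$, in*

$$O\bigl(M(1-\mu)^{-1/2}\lambda(\lambda+\log n)\bigr)$$

*operations.*

### 5.2. Arbitrary Lipschitz constants

For general weights $M$ may be large, so we list only the short cycles. A graph without short cycles can be made acyclic by deleting each edge with small probability, and Gauss–Seidel sweeps are then efficient on it. The following lemma, proved in the Appendix, makes this precise.

**Lemma 5.3.** *Let $L\ge2$ be even, and suppose that $G^0$ has no directed cycle of length at most $L$. Then the part of (2.4) belonging to $G^0$ can be solved in*

$$O\Bigl(m\log^3n\,\Bigl(1+\frac{\log^2n}{L(1-q)}\Bigr)\lambda\Bigr)$$

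*expected operations, with root mean square error at most $\eta$ times the norm of the corresponding part of $h$.*

**Theorem 5.2.** *Under the Main Assumption there is a preprocessing of $B,u,v,\mu$, of cost $O(m^2)$, with the following property. For any $f_{ij}$ and $b$ as in Problem II and any $\varepsilon\in(0,1)$, a random vector $x$ with $\mathbb E\|x-x^*\|\le\varepsilon\|x^*\|$ can then be computed in*

$$O\bigl(m(1-\mu)^{-3/4}\lambda^2\log^5n\bigr)$$

*expected operations.*

**Proof.** Let $L=2\lceil(1-q)^{-1/2}\rceil$ and start with $w^0=w$. For each vertex in turn, look for a shortest cycle through it in the support of $w^0$, by breadth-first search. If there is one of length at most $L$, subtract its smallest weight from all its edges, record it, and search again.

Each subtraction removes an edge. Hence there are at most $m'+n$ searches, each of cost $O(m)$. We obtain (5.1) with $M\le m'L$, and $G^0$ has no cycle of length at most $L$.

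In each step of (2.5) apply Lemma 5.2 to the cycles and Lemma 5.3, with fresh randomness, to $G^0$. The parts are mutually orthogonal, so the total root mean square error is at most $\eta\|h\|$. Thus Lemma 5.1 applies. The expected cost of a step is

$$O\Bigl(mL\lambda+m\log^3n\,\Bigl(1+\frac{\log^2n}{L(1-q)}\Bigr)\lambda\Bigr)=O\bigl(m(1-q)^{-1/2}\lambda\log^5n\bigr).$$

There are $O(\lambda/(1-q))$ steps, and $(1-q)^{-3/2}\le(1-\mu)^{-3/4}$ by (1.1). $\square$

### 5.3. Special cases

First let $B$ be symmetric, and take $u=v$. Opposite edges then have equal weights, and the deficits can be filled by loops. The graph is therefore a sum of cycles of lengths $1$ and $2$, with $M\le m+n$. Only the Lipschitz bounds have to be symmetric. The functions $f_{ij}$ and $f_{ji}$ may be unrelated, and the system need not have a potential.

Next let $B$ be $\mu/r$ times the adjacency matrix of a digraph whose in-degrees and out-degrees all equal $r$, and take $u=v=\mathbf 1$. All weights are equal and there are no deficits. Following unused edges until a vertex repeats partitions the edges into simple cycles, so $M\le m$.

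In both cases the decomposition is found in $O(m)$ operations. Theorem 5.1 then solves Problem II deterministically at cost $m(1-\mu)^{-1/2}$, up to logarithms.

## 6. Concluding remarks

(i) Theorem 3.1 and its proof remain valid when the $J_{ij}$ are $r\times r$ blocks with $\|J_{ij}\|_2\le B_{ij}$. The multipliers $t_p$ become matrices, and Step 5 uses $(I-t_c)^{-1}\sigma_c$. The setup costs $O(r^3m\log n)$ and an iteration costs $O(r^2m\log n)$. The factor $q$ does not depend on $r$.

(ii) In the two cases of Section 5.3, the cyclic systems of Problem I can be solved directly, and an iteration costs $O(m)$. We do not know whether the logarithm in Theorem 3.1 can be removed in general.

(iii) Section 5 relies on the unknowns being scalars. If they were vectors of unrestricted dimension, a single equation would already be an arbitrary contraction, and the lower bound of [14] would apply.

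(iv) We have not obtained the exponent $1/2$ for Problem II with general $B$, nor a nearly linear preprocessing, and we do not claim that $3/4$ is optimal. Rounding errors and practical performance have not been studied.

## Appendix A. Gauss–Seidel sweeps on graphs without short cycles

We use the directed low-diameter decomposition of Bernstein, Nanongkai and Wulff-Nilsen, in the case of unit lengths. Ball-growing arguments of this kind for digraphs go back to Seymour [16].

**Lemma A.1** ([2]). *Given a digraph with $n$ vertices and $m$ edges, and an integer $D\ge1$, one can compute a random edge set $C$ in $O(m\log^2n+n\log^3n)$ expected time with the following properties.*

- *Any two vertices that are strongly connected after the deletion of $C$ are at distance at most $D$ from each other, in both directions, in the original digraph.*
- *Each edge belongs to $C$ with probability $O(D^{-1}\log^2n+n^{-10})$.*

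**Proof of Lemma 5.3.** If $L\ge n$, then $G^0$ is acyclic and balanced, hence has no edges. So let $L<n$, and apply Lemma A.1 to $G^0$ with $D=L/2$, treating parallel edges as one. Two distinct vertices that remained strongly connected would yield a cycle of length at most $L$. Also $G^0$ has no loops. Hence $G^0\setminus C$ is acyclic. Each edge lies in $C$ with probability at most some $\beta=O(L^{-1}\log^2n)$.

Write $P_e=w^0_e/d^0_i$ for $e=(i,j)\in G^0$, and omit the index $0$ on coordinates. A *sweep* draws a new set $C$ and replaces $y$ by $y'$, where

$$y'_i=\tau h_i+q\sum_{e=(i,j)\in C}P_e\varphi_e(y_j)+q\sum_{e=(i,j)\notin C}P_e\varphi_e(y'_j).$$

In reverse topological order of $G^0\setminus C$ this takes $O(m)$ operations. We start from $y=0$.

Let $\delta^{(k)}_i$ be the absolute error in coordinate $i$ after $k$ sweeps. The bound following (2.4), applied to this part, gives $\|\delta^{(0)}\|\le\|h\|$. If the $k$th sweep uses $C_k$, then

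$$\delta^{(k)}_i\le q\sum_{e=(i,j)\in C_k}P_e\delta^{(k-1)}_j+q\sum_{e=(i,j)\notin C_k}P_e\delta^{(k)}_j. \tag{A.1}$$

Let $X_0=i,X_1,\dots$ be the random walk with edge probabilities $P_e$, independent of the sets $C_1,\dots,C_k$. Let $\mathbb E_i$ denote expectation over this walk. Let $T$ be the time it needs to cross an edge of $C_k$, then an edge of $C_{k-1}$, and so on down to $C_1$. By acyclicity, $T\le kn$. Repeated substitution in (A.1) gives

$$\delta_i^{(k)}\le\mathbb E_i\bigl[q^T\delta^{(0)}_{X_T}\bigr].$$

By Jensen's inequality,

$$(\delta^{(k)}_i)^2\le\mathbb E_i\bigl[q^{2T}(\delta^{(0)}_{X_T})^2\bigr]\le\mathbb E_i\Bigl[q^T\sum_{l\ge0}q^l(\delta^{(0)}_{X_l})^2\Bigr]. \tag{A.2}$$

Now fix the walk and average over the sets. Each of the $k$ stages that make up $T$ uses a set independent of those used in the earlier stages. By the union bound, a stage ends within $l$ steps with conditional probability at most $l\beta$. It therefore lasts more than $1/(2\beta)$ steps with conditional probability at least $1/2$. So the average of $q^T$ is at most $\theta^k$, where

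$$\theta=\frac{1+q^{1/(2\beta)}}2,\qquad\frac1{1-\theta}=O\Bigl(1+\frac\beta{1-q}\Bigr).$$

Since $w^0$ is balanced, $d^0$ is a stationary measure of the walk. Multiplying (A.2) by $d^0_i$ and summing over $i$, we obtain

$$\mathbb E\|\delta^{(k)}\|^2\le\frac{\theta^k}{1-q}\|h\|^2.$$

This is at most $\eta^2\|h\|^2$ for some $k=O((1+\beta/(1-q))\lambda)$. Each sweep, including the drawing of $C$, costs $O(m\log^3n)$ in expectation. $\square$
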